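\documentclass{article}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\textbf{Proof:}}{\hfill$\blacksquare$}

\title{\LARGE \bf Least Conservative Robust Reference Governors for Slowly Varying Disturbances and the Role of Unstable Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Robust reference governors keep the command at a distance from the constraint boundary. This paper determines how much of that distance is unavoidable for stabilizable, observable, discrete-time linear systems with polyhedral constraints, output measurements and a strictly feasible start. The matched disturbance may be large, but its rate of change and the measurement noise must be sufficiently small. If no convex combination of simultaneously active constraints has a real zero in $(1,\infty]$, the commands that some causal controller can safely hold are exactly those that satisfy the steady-state constraints tightened by one minimal estimation error set. A governor that holds all of them is constructed for arbitrary stabilizing nominal gains. Its margin can be smaller, by any factor, than that of a constant command applied to a linear time-invariant loop. The condition on the zeros cannot be dropped. For a scalar disturbance, no noise and no zeros on the unit circle, the least disturbance estimation error is shown to be the rate bound times the group delay of the unstable zeros, up to an explicit remainder. The remainder involves the logarithm of the number of zeros, and this logarithm is necessary.
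\end{abstract}

\section{Introduction}

A reference governor (RG) edits the command sent to a stabilized loop so that state and input constraints are respected \cite{garone}. When unmeasured disturbances are present, a command is usually accepted only if it could be kept constant against every future disturbance. Commands near the constraint boundary are therefore rejected.

With partial measurements, the estimation error must also be covered. In \cite{angeli} this is done with a set-membership estimator, and in \cite{mayne} with a linear observer and precomputed error bounds. Castroviejo-Fernandez, Li, Cotorruelo, Garone and Kolmanovsky \cite{source} treat disturbances that are large but slowly varying. They cancel an estimate of the disturbance, bound the remaining error by a sequence of sets, and propagate these sets through the closed loop. Their margin is a sum over the closed-loop impulse response, and it depends on the controller, the observer and the bounding method. Recent robust designs \cite{nonhoff,freire,nguyen} also certify a constant command. These results give sufficient margins. To our knowledge, the margin that is necessary for every controller has not been identified.

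In this paper we identify it for the systems of \cite{source}, with polyhedral constraints and with measurement noise allowed. Some disturbance histories leave no trace in the measurements. The states and disturbances they produce form a set $\Omega_\infty$, and every controller must leave room for this set. Theorem~\ref{thm:main} shows that no further margin is needed if the rate and noise bounds are small enough and the active constraints have no real unstable zero, in a sense made precise below. In particular, errors need not be accumulated along the closed-loop response. The reason is that each constraint is one-sided, so a possible violation only has to be outweighed by a correction, and not canceled. Our governor applies corrections that never push a nearby constraint in the wrong direction. We also show that, under state measurement, a real unstable zero forces a strictly larger margin. We do not determine that margin.

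We then relate the size of $\Omega_\infty$ to the plant. For a scalar disturbance, no noise and no zeros on the unit circle, Theorem~\ref{thm:delay} compares the least peak error of a disturbance estimate, from above and below, with the group delay $\tau$ of the unstable zeros. The number $\tau$ is known as the least \emph{squared} error in step tracking \cite{qiu,toker}. The peak error is the value of an $\ell_1$ interpolation problem, which is ordinarily found by linear programming \cite{dahleh}. It is also the norm of the resolvent of a power-bounded matrix, a quantity studied in \cite{davies,szehr,szehrzarouf}. For $n_z$ eigenvalues at distance at least $\delta$ from $1$, the bound in \cite[Theorem 8]{szehrzarouf} is of order $n_z/\delta$. Our estimate gives the leading term for each spectrum with $\tau\gg\delta^{-1}\log(n_z+1)$.

Several tools are borrowed. Optimal linear estimation of one functional is Smolyak's lemma; see \cite{milanese}, and \cite{shamma} for its relation to set-valued observers. The link between real zeros and responses of one sign is known for scalar systems \cite{darbha}. Our multivariable version uses P\'olya's multiplier \cite{polya} and has a polynomial counterpart in \cite{einsiedler}. Decaying additions to the command appear in the extended command governor \cite{gilbertong}. The contour argument, and the presence of a logarithm, have analogues in the theory of decay rates \cite{batty,borichev,seifert}. Random spectra were used for a related lower bound in \cite{gluskin}.

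The next section describes the system. The two sections after it construct the error sets and the set of safe commands, and the governor follows. We then estimate the size of the error set and treat unmatched disturbances. Examples and conclusions close the paper.

\textbf{Notations:} The stacked vector of $a$ and $b$ is $(a,b)$. For vectors, $\|\cdot\|$ is the $2$-norm and $\mathcal B$ is its unit ball. The support function of a compact set $S$ is $h_S(\ell)=\max_{s\in S}\ell^\top s$, and its interior is ${\tt int}\,S$. Logarithms are natural.

\section{Constrained System and Nominal Controller}

We study the system
\begin{equation}\label{eq:sys}
x_{n+1}=Ax_n+B(u_n+w_n),\qquad y_n=Cx_n+\eta_n,
\end{equation}
with $x_n\in\mathbb R^{n_x}$ and $u_n,w_n\in\mathbb R^{n_u}$. The uncertain quantities satisfy
\begin{equation}\label{eq:unc}
(x_0,w_0)\in E_0,\quad w_n\in W,\quad w_{n+1}-w_n\in\varepsilon\tilde W,\quad \eta_n\in\varepsilon\mathcal N .
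\end{equation}
All four sets are compact and convex. The sets $E_0\subset\mathbb R^{n_x}\times W$, $W$ and $\tilde W$ contain the origin in their interiors, and $\tilde W$, $\mathcal N$ are symmetric. The parameter $\varepsilon>0$ scales the rate and noise bounds but not $W$.

The finitely many constraints are $z_{i,n}\le b_i$, where
\begin{equation}\label{eq:con}
z_{i,n}=c_i^\top x_n+d_i^\top(u_n+w_n),\ \ i\in\mathcal I_x,\qquad z_{i,n}=d_i^\top u_n,\ \ i\in\mathcal I_u .
\end{equation}
A state constraint $c^\top x\le b$ of relative degree $k$ is entered as $z_n=c^\top x_{n+k}$. This has the first form, with $c_i^\top=c^\top A^k$ and $d_i^\top=c^\top A^{k-1}B$. The first $k$ values of $c^\top x$ do not depend on the controller.

Let $x^{\tt ext}_n=(x_n,w_n)\in\mathbb R^{n_e}$ and
$$A_{\tt ext}=\begin{bmatrix}A&B\\0&I\end{bmatrix},\quad B_{\tt ext}=\begin{bmatrix}B\\0\end{bmatrix},\quad C_{\tt ext}=\begin{bmatrix}C&0\end{bmatrix}.$$
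The nominal controller is that of \cite{source}, with command $v_n$ and $\hat x^{\tt ext}_0=0$:
\begin{equation}\label{eq:nom}
\begin{aligned}
u_n&=K\hat x_n+\Gamma v_n-\hat w_n,\\
\hat x^{\tt ext}_{n+1}&=A_{\tt ext}\hat x^{\tt ext}_n+B_{\tt ext}u_n+L(y_n-C_{\tt ext}\hat x^{\tt ext}_n).
\end{aligned}
\end{equation}
For $i\in\mathcal I_x$ put $\ell_i=(c_i,d_i)$ and $\bar b_i=b_i$. For $i\in\mathcal I_u$ put $c_i=0$, $\ell_i=0$ and $\bar b_i=b_i-h_W(-d_i)$. In both cases $z_{i,n}=\ell_i^\top x^{\tt ext}_n+d_i^\top u_n$. The following assumptions hold throughout.

\begin{assumption}\label{as:1}
The pair $(C_{\tt ext},A_{\tt ext})$ is observable, and $A_{\tt cl}=A+BK$ and $A_{\tt ext}-LC_{\tt ext}$ are Schur. Either $0\in{\tt int}\,\mathcal N$, or $\mathcal N=\{0\}$ and $(A,B,C)$ has no invariant zero on the unit circle.
\end{assumption}

\begin{assumption}\label{as:2}
All $\bar b_i$ are positive. There is $\gamma_0>0$ such that, with $v\equiv0$, constant $w$ and no noise, $z_{i,n}\le b_i-\gamma_0$ for all $i$, all $n$ and all $(x_0,w_0)\in E_0$.
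\end{assumption}

The observer error does not depend on $v$. Hence the transfer function from $v$ to $z_i$ is
$$G_i(\zeta)=(c_i^\top+d_i^\top K)(\zeta I-A_{\tt cl})^{-1}B\Gamma+d_i^\top\Gamma .$$
We write $H_i=G_i(1)$. The equilibrium assigned to a command $r$ is $x_r=(I-A_{\tt cl})^{-1}B\Gamma r$, $u_r=Kx_r+\Gamma r$.

To compare with all possible designs, we call any sequence of maps $(y_0,\dots,y_n)\mapsto u_n$ a \emph{controller}. It need not contain (\ref{eq:nom}). A controller \emph{holds} the command $r$ if, for all signals satisfying (\ref{eq:unc}),
\begin{enumerate}
\item[(i)] $z_{i,n}\le b_i$ for all $i$ and $n$;
\item[(ii)] $(x_n,u_n+w_n)\to(x_r,u_r)$ whenever $w_n$ is eventually constant and $\eta_n$ is eventually zero.
\end{enumerate}

\section{Estimation Error Bounding}

A sequence $x^{\tt ext}_k=(x_k,w_k)$ on an interval of integers is called \emph{hidden} if, on that interval,
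\begin{equation}\label{eq:hid}
x_{k+1}=Ax_k+Bw_k,\qquad w_{k+1}-w_k\in\tilde W,\qquad Cx_k\in\mathcal N .
\end{equation}
Let $\Omega_N$ be the set of end points $x^{\tt ext}_0$ of hidden sequences on $[-N,0]$. These sets are convex, symmetric and nested. By observability, they are compact for $N\ge n_e$. With $\Omega_\infty=\bigcap_N\Omega_N$ we therefore have $h_{\Omega_N}\downarrow h_{\Omega_\infty}$. A diagonal argument shows that $\Omega_\infty$ is the set of end points of hidden sequences on $(-\infty,0]$. Such a sequence stays in $\Omega_\infty$, so it is bounded. None of these sets depends on $K$, $L$ or $\varepsilon$.

\subsection{Linear filters}

In each fixed direction, the bound given by $\Omega_N$ is attained by a linear filter.

\begin{proposition}\label{prop:filter}
For each $\ell$ and each finite $N\ge n_e$ there is a linear function $F_{\ell,N}$ of $y_{n-N},\dots,y_n$ and $u_{n-N},\dots,u_{n-1}$ with the following property. If the disturbance increments and the noise in this window lie in $\varepsilon'\tilde W$ and $\varepsilon'\mathcal N$, where $\varepsilon'\ge0$, then
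$$|\ell^\top x^{\tt ext}_n-F_{\ell,N}|\le\varepsilon' h_{\Omega_N}(\ell).$$
\end{proposition}
\begin{proof}
Subtracting the response to the known input, we may take $u=0$. Let $\xi$ collect $x^{\tt ext}_{n-N}$, the increments and, if $\mathcal N\ne\{0\}$, the noise. Let the seminorm $\pi(\xi)$ be the least $\varepsilon'$ for which the stated bounds hold. The measurements $Y\xi$ and the target $f(\xi)=\ell^\top x^{\tt ext}_n$ are linear in $\xi$. If $Y\xi=0$ and $\pi(\xi)\le1$, the trajectory is hidden. Thus $|f|\le h_{\Omega_N}(\ell)\pi$ on $\ker Y$. The Hahn--Banach theorem extends $f|_{\ker Y}$ to a functional $f'$ that satisfies this bound everywhere. Since $f-f'$ vanishes on $\ker Y$, it is a linear function $F_{\ell,N}$ of $Y\xi$.
\end{proof}

For polytopic $\tilde W$ and $\mathcal N$, both $h_{\Omega_N}(\ell)$ and $F_{\ell,N}$ can be computed offline from a linear program and its dual.

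\subsection{Hidden sequences}\label{sec:hidden}

Suppose that $\mathcal N=\{0\}$, and let $T$ be the shift $(T\xi)_k=\xi_{k-1}$ on sequences indexed by $k\le0$. The first and third relations in (\ref{eq:hid}) read $\mathcal P(T)x^{\tt ext}=0$, where
$$\mathcal P(s)=\begin{bmatrix}I-sA&-sB\\C&0\end{bmatrix}.$$
By observability, $\mathcal P(1)$ has full column rank. The Smith form of $\mathcal P$ then shows that the solution space is finite-dimensional, and that the characteristic polynomial of $T$ on it is the greatest common divisor of the maximal minors of $\mathcal P$. This polynomial has no roots on the unit circle by Assumption~\ref{as:1}.

Let $\lambda_1,\dots,\lambda_{n_z}$ be its roots in the open unit disk, with multiplicity. The nonzero ones are the reciprocals of the unstable zeros of $(A,B,C)$. The root $0$ is always present, and for $n_u=1$ its multiplicity is the smallest relative degree of a measured output. The bounded solutions form the $n_z$-dimensional spectral subspace of these roots. In particular, they tend to zero as $k\to-\infty$.

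With or without noise, hidden sequences can be started from an arbitrarily small initial error:

\begin{proposition}\label{prop:start}
Let $e\in\Omega_\infty$ and $0<\theta<1$. For all large $n$ there is a hidden sequence on $[0,n]$, with values in $\Omega_\infty+\mathcal B$, whose first point tends to $0$ and whose last point tends to $\theta e$ as $n\to\infty$.
\end{proposition}
\begin{proof}
Take a hidden sequence $(x_k,w_k)$ on $(-\infty,0]$ ending at $e$, and shift it to end at time $n$. If $\mathcal N=\{0\}$, multiply it by $\theta$ and use the decay just shown. Otherwise let $\xi_0=0$, $\xi_{k+1}=A_{\tt cl}\xi_k-x_{k+1}/n$, and
$$x'_k=\theta\Big(\frac kn x_k+\xi_k\Big),\qquad w'_k=\theta\Big(\frac kn w_k+K\xi_k\Big).$$
Then $x'_{k+1}=Ax'_k+Bw'_k$, and $\xi_k=O(1/n)$ uniformly in $k$. So $w'_{k+1}-w'_k$ and $Cx'_k$ are within $O(1/n)$ of $\theta\tilde W$ and $\theta\mathcal N$. For large $n$ the new sequence is hidden and has the required properties.
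\end{proof}

\section{Safe Commands}

For $n_e\le N\le\infty$ define
\begin{equation}\label{eq:V}
V_{\varepsilon,N}=\big\{v:\ H_iv+\varepsilon h_{\Omega_N}(\ell_i)\le\bar b_i\ \text{ for all }i\big\}.
\end{equation}
Let $V_0$ be the same set with $\varepsilon=0$, and let $\sigma_i(v)=\bar b_i-H_iv$. The next proposition is an outer bound that applies to all controllers.

\begin{proposition}\label{prop:outer}
For all sufficiently small $\varepsilon$, every command that is held by some controller belongs to $V_{\varepsilon,\infty}$.
\end{proposition}
\begin{proof}
Take $\varepsilon$ so small that the $w$-components of $\varepsilon(\Omega_\infty+\mathcal B)$ lie in $W$, and let $r$ be held. For $i\in\mathcal I_u$, let $w_n$ move slowly from $0$ to a maximizer of $-d_i^\top w$ over $W$ and stay there, without noise. Then (i) and (ii) give $H_ir\le\bar b_i$.

For $i\in\mathcal I_x$, consider the run with $x_0=0$, $w\equiv0$ and $\eta\equiv0$. Along it, $z_{i,n}\to H_ir$. Add $\varepsilon$ times the sequence $(x'_k,w'_k)$ of Proposition~\ref{prop:start}, and take $\eta_k=-\varepsilon Cx'_k$. For large $n$ this second run satisfies (\ref{eq:unc}). It has the same measurements, and thus the same inputs, up to time $n$. Applying (i) at time $n$ and letting $n\to\infty$ gives $H_ir+\varepsilon\theta\ell_i^\top e\le b_i$. Now let $\theta\to1$ and maximize over $e\in\Omega_\infty$.
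\end{proof}

We call a set $J$ of constraints \emph{regular} if no convex combination of the rows $G_i(\zeta)$, $i\in J$, vanishes at a real $\zeta\in[1,\infty]$. Here $G_i(\infty)=d_i^\top\Gamma$. A command $v\in V_0$ is regular if its active set $\{i:\sigma_i(v)=0\}$ is regular. For an active set the condition at $\zeta=1$ holds automatically, because $H_iv=\bar b_i>0$.

For one input and one active constraint with $d_i\Gamma\ne0$, regularity means that the constrained output has no zero in $(1,\infty)$. Complex and negative unstable zeros are allowed. In general, it is sufficient that the active rows be linearly independent on $[1,\infty]$.

Regularity is exactly what is needed to move away from several constraints without undershoot:

\begin{proposition}\label{prop:push}
A set $J$ is regular if and only if there is an exponentially decaying command sequence $p_0,p_1,\dots$ whose responses $g_{i,k}$ through $G_i$ satisfy
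\begin{equation}\label{eq:push}
g_{i,0}\le-1,\qquad g_{i,k}\le0\quad\text{for all }k\ge1,\ i\in J .
\end{equation}
The sequence can be chosen with a rational transform.
\end{proposition}
\begin{proof}
If (\ref{eq:push}) holds, then $G_i(\zeta)\sum_kp_k\zeta^{-k}<0$ for all $i\in J$ and $\zeta\in[1,\infty]$, so $J$ is regular.

Conversely, let $J$ be regular. For each $s\in[0,1]$, separation gives a vector $q$ with $G_i(1/s)q<0$ for all $i\in J$. These inequalities are strict and convex in $q$. A partition of unity and polynomial approximation therefore give a polynomial vector $q(s)$ such that
$$f_i(s)=-G_i(1/s)q(s)>0,\qquad s\in[0,1],\ i\in J .$$
Choose $\varrho>1$ so that each $f_i$ is analytic near $\{|s|\le\varrho\}$ and positive on $[0,\varrho]$.

Fix $i$ and write $f_i(\varrho t)=\sum_ja_jt^j$. For an integer $m\ge1$, let $t_k=k/(m+k)$ if $k\ge0$ and $t_k=0$ if $k<0$. The coefficient of $t^k$ in $f_i(\varrho t)(1-t)^{-m-1}$ is
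$$\binom{m+k}{k}\sum_{j\ge0}a_j\prod_{l=0}^{j-1}t_{k-l}.$$
We have $0\le t_k\le1$ and $|t_{k-l}-t_k|\le l/m$. Hence the sum differs from $f_i(\varrho t_k)$ by at most $m^{-1}\sum_jj^2|a_j|$. For large $m$, all the coefficients are therefore positive, for every $i\in J$. A sufficiently large multiple of $q(s)(1-s/\varrho)^{-m-1}$ can then be taken as $\sum_kp_ks^k$.
\end{proof}

\section{Reference governor}

Fix a compact convex set $\mathcal R\subseteq V_0$ that contains $0$ and consists of regular commands. If $V_0$ is bounded and all its points are regular, we take $\mathcal R=V_0$.

There is $\gamma>0$ such that $J(v)=\{i:\sigma_i(v)\le2\gamma\}$ is regular for every $v\in\mathcal R$. Otherwise, by compactness, some set that is not regular would be contained in the active set of a point of $\mathcal R$. This is impossible, since subsets of regular sets are regular.

For each regular $J$, fix a sequence $p^J$ as in Proposition~\ref{prop:push}, with $p^\emptyset=0$. Let $g^J_{i,k}$ be its response through $G_i$, now for every $i$. Define
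$$\bar g_k=\max_{i,J}|g^J_{i,k}|,\qquad S=\sum_{k\ge0}\bar g_k,\qquad \beta=\frac{\gamma}{1+2S},$$
and choose $k_0$ with $\sum_{k>k_0}\bar g_k\le1/2$.

The governor has three parameters: a step size $\nu>0$, a waiting time $n_0\ge2n_e$, and a maximal window length $n_e\le N\le\infty$. For $n<n_0$ it sets $v_n=\bar v_n=0$ and $\alpha_n=0$. For $n\ge n_0$ it first moves toward the desired reference $r_n$,
\begin{equation}\label{eq:g1}
\bar v_n=\bar v_{n-1}+\kappa_n(r_n-\bar v_{n-1}),
\end{equation}
where $\kappa_n\in[0,1]$ is maximal subject to $\|\bar v_n-\bar v_{n-1}\|\le\nu$ and $\bar v_n\in\mathcal R\cap V_{\varepsilon,N}$. With $J_n=J(\bar v_n)$ and $N_n=\min\{\lfloor n/2\rfloor,N\}$, it then computes
\begin{equation}\label{eq:g2}
\begin{aligned}
v_n^-&=\bar v_n+\sum_{j<n}\alpha_jp^{J_j}_{n-j},\\
\bar z_{i,n}&=F_{\ell_i,N_n}+\varepsilon h_{\Omega_{N_n}}(\ell_i)+d_i^\top(K\hat x_n+\Gamma v_n^--\hat w_n),\\
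\alpha_n&=\max\Big\{0,\ \max_i(\bar z_{i,n}-b_i)\Big\},\\
v_n&=v_n^-+\alpha_np^{J_n}_0 .
\end{aligned}
\end{equation}
Thus $\alpha_n$ bounds the violation that could occur without a new correction. The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\mathcal R\ni0$ be a compact convex set of regular commands. There are $\nu$, $n_0$, $\varepsilon_0>0$ and $C_0$ such that, for all $\varepsilon\le\varepsilon_0$ and $n_e\le N\le\infty$, the loop (\ref{eq:sys}), (\ref{eq:nom}), (\ref{eq:g1}), (\ref{eq:g2}) has the following properties under (\ref{eq:unc}).
\begin{enumerate}
\item[(a)] The constraints hold at all times, for every reference sequence.
\item[(b)] Suppose that, for all large $n$, $r_n=r\in\mathcal R\cap V_{\varepsilon,N}$, $w_{n+1}-w_n\in\varepsilon'\tilde W$ and $\eta_n\in\varepsilon'\mathcal N$, where $0\le\varepsilon'\le\varepsilon$. Then $\bar v_n=r$ after finitely many steps, and $\limsup_n\|v_n-r\|\le C_0\varepsilon'$.
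\end{enumerate}
Consequently, for $\varepsilon\le\varepsilon_0$, a command $r\in\mathcal R$ is held by some controller if and only if $r\in V_{\varepsilon,\infty}$. The governor with $N=\infty$ holds every such command.
\end{theorem}
\begin{proof}
Let $z^0_{i,n}$ be the output obtained with the same uncertain signals and the command $\bar v_n$. By linearity,
$$z_{i,n}=z^-_{i,n}+\alpha_ng^{J_n}_{i,0},\qquad z^-_{i,n}=z^0_{i,n}+\sum_{j<n}\alpha_jg^{J_j}_{i,n-j}.$$
Let $\bar h=\max_ih_{\Omega_{n_e}}(\ell_i)$. Proposition~\ref{prop:filter} gives
\begin{equation}\label{eq:sand}
z^-_{i,n}\le\bar z_{i,n}\le z^-_{i,n}+2\varepsilon\bar h,\qquad n\ge n_0 .
\end{equation}
The observer error $(e_{x,n},e_{w,n})$ is the state of a stable system driven by the increments and the noise. Under the command $\bar v_n$ we have $u_n+w_n=Kx_n+\Gamma\bar v_n-Ke_{x,n}+e_{w,n}$. So $x_n-x_{\bar v_n}$ is the state of a stable system driven by this error and by the increments of $\bar v_n$. Using $-d_i^\top w_n\le h_W(-d_i)$ for $i\in\mathcal I_u$, we obtain
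\begin{equation}\label{eq:dev}
z^0_{i,n}-b_i\le-\sigma_i(\bar v_n)+C_1(\rho^n+\varepsilon+\nu),
\end{equation}
with $C_1$ and $\rho<1$ independent of $\varepsilon$ and of the governor parameters.

Choose $\nu$ and $n_0$, and then $\varepsilon_0$, so that
$$k_0\nu\max_i\|H_i\|\le\gamma,\qquad C_1(\rho^{n_0}+\varepsilon_0+\nu)+2\varepsilon_0\bar h\le\beta,\qquad \varepsilon_0\bar h\le\min_i\bar b_i .$$
The last condition gives $0\in V_{\varepsilon,N}$, so (\ref{eq:g1}) is always feasible. On $[0,n_0)$ the outputs differ by $O(\varepsilon)$ from those in Assumption~\ref{as:2}. After reducing $\varepsilon_0$, the constraints hold on this interval and Proposition~\ref{prop:outer} applies. For $n\ge n_0$, (\ref{eq:sand}) and (\ref{eq:dev}) give
\begin{equation}\label{eq:key}
\bar z_{i,n}-b_i\le\beta-\sigma_i(\bar v_n)+\sum_{j<n}\alpha_jg^{J_j}_{i,n-j}.
\end{equation}

We prove (a) together with the bound $\alpha_n\le2\beta$, by induction on $n$. Suppose that $\alpha_j\le2\beta$ for $j<n$. If $\sigma_i(\bar v_n)>\gamma$, then
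\begin{equation}\label{eq:far}
\bar z_{i,n}-b_i\le\beta-\gamma+2\beta(S-\bar g_0)=-2\beta\bar g_0 .
\end{equation}
If $0\le\sigma_i(\bar v_n)\le\gamma$, the choice of $\nu$ gives $i\in J_j$ for $n-k_0\le j\le n$. By (\ref{eq:push}), the corresponding terms of (\ref{eq:key}) are nonpositive. Hence
$$\bar z_{i,n}-b_i\le\beta+2\beta\sum_{k>k_0}\bar g_k\le2\beta .$$
It follows that $\alpha_n\le2\beta$. Now $z_{i,n}\le\bar z_{i,n}+\alpha_ng^{J_n}_{i,0}$. In the first case this is at most $b_i$ by (\ref{eq:far}). In the second case $g^{J_n}_{i,0}\le-1$, so it is at most $\bar z_{i,n}-\alpha_n\le b_i$. This proves (a).

For (b), the set $\mathcal R\cap V_{\varepsilon,N}$ is convex, so $\bar v_n$ takes steps of length $\nu$ until it reaches $r$. The argument for (\ref{eq:dev}) then gives
$$\limsup_n(z^0_{i,n}-b_i)\le-\sigma_i(r)+C_1\varepsilon'.$$
Since $n-N_n\to\infty$, the filter error is eventually at most $\varepsilon'\bar h$. Also $\varepsilon h_{\Omega_{N_n}}(\ell_i)\to\varepsilon h_{\Omega_N}(\ell_i)\le\sigma_i(r)$. By (\ref{eq:far}), only constraints with $\sigma_i(r)\le\gamma$ can make $\alpha_n$ positive. For these, the last $k_0$ corrections again contribute nonpositive terms. The finite number $\bar\alpha=\limsup_n\alpha_n$ therefore satisfies
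$$\bar\alpha\le(C_1+\bar h)\varepsilon'+\bar\alpha/2 .$$
This proves (b) with $C_0=2(C_1+\bar h)\sum_k\max_J\|p^J_k\|$.

For $\varepsilon'=0$ we get $v_n\to r$, and stability of the nominal loop gives (ii). So the governor holds every $r\in\mathcal R\cap V_{\varepsilon,N}$. The converse is Proposition~\ref{prop:outer}.
\end{proof}

\begin{remark}
For finite $N$ the governor has a finite-dimensional state, because the sum in (\ref{eq:g2}) is generated by rational filters. A command that satisfies the inequalities of $V_{\varepsilon,\infty}$ strictly belongs to $V_{\varepsilon,N}$ for some finite $N$. Unlike the governor of \cite{source}, this one may keep adjusting $v_n$ while the disturbance varies. By (b), the adjustment is bounded in proportion to the variation and noise that actually occur.
\end{remark}

The next proposition shows that regularity cannot be dropped, even when the state is measured.

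\begin{proposition}\label{prop:nec}
Let $C=I$, $\mathcal N=\{0\}$, and let $\Gamma$ be invertible. Suppose that $v\in V_0$ is not regular and that its active set $J$ lies in $\mathcal I_x$. There are convex weights $\mu_i$, $i\in J$, and $c_0>0$ such that, for all small $\varepsilon$, every command $r$ held by some controller satisfies
$$\Delta:=\sum_{i\in J}\mu_i\big(b_i-H_ir-\varepsilon h_{\Omega_\infty}(\ell_i)\big)\ge c_0\varepsilon .$$
\end{proposition}
\begin{proof}
Here $B$ is injective by observability, so $\Omega_\infty=\{0\}\times\tilde W$. Choose $\mu$ and $a\in(1,\infty]$ with $\sum_i\mu_iG_i(a)=0$. Write $c$, $d$, $z_n$, $G$, $H$ for the corresponding convex combinations. Since $Hv>0$, the function $G$ is not identically zero.

Assume $2\varepsilon\tilde W\subseteq W$. Let $x_0=0$, $w_n=0$ for $n<t$, and $w_n=\varepsilon q$ for $n\ge t$, where $q\in\tilde W$. The input $u_n$ is chosen without knowledge of $w_n-w_{n-1}$, and must be safe for every admissible value of this increment. Therefore
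\begin{equation}\label{eq:nec}
z_n-Hr\le\Delta+d^\top(w_n-w_{n-1}),\qquad n\ge1 .
\end{equation}
The pair $(x_t,u_t)$ is that of the undisturbed run, so it tends to $(x_r,u_r)$ as $t\to\infty$.

If $d\ne0$, then $a<\infty$. Write $u_n+w_n=Kx_n+\Gamma v'_n$, where $v'_n$ is bounded by (ii). Since $G(a)=0$,
$$\sum_{k\ge0}a^{-k}(z_{t+k}-Hr)=(c^\top+d^\top K)(I-A_{\tt cl}/a)^{-1}(x_t-x_r),$$
which tends to zero as $t\to\infty$. Choosing $q$ to minimize $d^\top q$ and using (\ref{eq:nec}), we get $\Delta\ge(1-1/a)\varepsilon h_{\tilde W}(d)$.

If $d=0$, let $k\ge1$ be minimal with $c^\top A^{k-1}B\ne0$. Then $z_{t+k}\to Hr+\varepsilon c^\top A^{k-1}Bq$. So (\ref{eq:nec}) gives $\Delta\ge\varepsilon\max_{q\in\tilde W}c^\top A^{k-1}Bq$.
\end{proof}

\section{Size of the Error Set}

In this section $n_u=1$, $\tilde W=[-1,1]$ and
$$\phi=\max\{w:\ (x,w)\in\Omega_\infty\}.$$
By Propositions~\ref{prop:filter} and~\ref{prop:start}, for small $\varepsilon$ the least asymptotic worst-case error of any estimate of $w_n$ is $\varepsilon\phi$. This is also the margin in (\ref{eq:V}) for a constraint on $u_n+w_n$.

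The number $\phi$ enters the other margins as well. Let $A$ be Schur and $i\in\mathcal I_x$, and put $a_0=d_i$, $a_k=c_i^\top A^{k-1}B$. Along a hidden sequence, $\ell_i^\top x^{\tt ext}_0=\sum_ka_kw_{-k}$ and $|w_{-k}-w_0|\le k$. Hence
$$\Big|\,h_{\Omega_\infty}(\ell_i)-\phi\,\big|\textstyle\sum_ka_k\big|\,\Big|\le\sum_kk|a_k| .$$

\subsection{A lower bound with noise}

Suppose that $\mathcal N\supseteq\bar\eta\mathcal B$, where $\bar\eta\ge0$. Let $P$ be the supremum of $w_0^2$ over the solutions of $x_{k+1}=Ax_k+Bw_k$ on $(-\infty,0]$ that satisfy
$$\sum_{k<0}(w_{k+1}-w_k)^2+\bar\eta^{-2}\sum_{k\le0}\|Cx_k\|^2\le1 .$$
For $\bar\eta=0$, the second sum is replaced by the condition $Cx_k=0$. This is the least-squares expression for the steady-state Kalman variance of the disturbance estimate, with unit variance increments and noise covariance $\bar\eta^2I$. A single final increment shows that $P\ge1$. All these solutions are hidden, so $P\le\phi^2$. Averaging gives a stronger inequality.

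\begin{proposition}\label{prop:kalman}
$\phi\ge(1+P)/2$.
\end{proposition}
\begin{proof}
Let $\rho=(P-1)/(P+1)$. Replace such a solution by $(1-\rho)\sum_{j\ge0}\rho^jx^{\tt ext}_{k-j}$. By the Cauchy--Schwarz inequality, the new increments are at most $(1-\rho)/\sqrt{1-\rho^2}=P^{-1/2}$ in modulus, and the new outputs are at most $\bar\eta P^{-1/2}$ in norm. So $\sqrt P$ times the new solution is hidden. Its final disturbance is
$$\sqrt P\Big(w_0-\sum_{j\ge1}\rho^j(w_{1-j}-w_{-j})\Big)\ge\sqrt P\,w_0-\frac{P-1}2 .$$
Let $w_0\to\sqrt P$.
\end{proof}

\subsection{Group delay of the unstable zeros}

Now let $\mathcal N=\{0\}$. With the numbers $\lambda_j$ of Section~\ref{sec:hidden}, define
$$\tau=\sum_{j=1}^{n_z}\frac{1-|\lambda_j|^2}{|1-\lambda_j|^2},\qquad \delta=\min_j|1-\lambda_j|,\qquad \Lambda=\frac{\log(n_z+1)}{\delta}.$$
The all-pass function $\Theta(s)=\prod_j(s-\lambda_j)/(1-\bar\lambda_js)$ has $\Theta(1)=1$ and $\Theta'(1)=\tau$. So $\tau$ is its group delay at zero frequency, and each step of pure delay contributes $1$. Note that $\delta\le1$ and $\tau\le2n_z/\delta$.

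\begin{theorem}\label{thm:delay}
There is an absolute constant $C_2$ such that, for every system with $n_u=1$, $\tilde W=[-1,1]$ and $\mathcal N=\{0\}$ that satisfies Assumption~\ref{as:1},
$$\phi\ge\frac{1+\tau}2,\qquad |\phi-\tau|\le C_2\big(\sqrt{\tau\Lambda}+\Lambda\big).$$
\end{theorem}
\begin{proof}
We index sequences backward in time, so that $(Tf)_k=f_{k+1}$ for $k\ge0$. By observability, a bounded solution in Section~\ref{sec:hidden} is determined by its $w$-component. These components form a space of dimension $n_z$ annihilated by $\prod_j(T-\lambda_j)$. They therefore fill the kernel $\mathcal S$ of that operator. In terms of the increments $f=(I-T)w$,
\begin{equation}\label{eq:phi}
\phi=\max\Big\{\sum_kf_k:\ f\in\mathcal S,\ \sup_k|f_k|\le1\Big\}\le\|(I-T)^{-1}\|.
\end{equation}
Operator norms are taken on the complex span of $\mathcal S$ with the supremum norm, where $\|T\|\le1$.

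The function $(1-\Theta(s))/(1-s)$ is the reproducing kernel at $1$ of the space $H^2\ominus\Theta H^2$. Its coefficient sequence lies in $\mathcal S$ and has $\sum f_k=\sum f_k^2=\tau$. Thus $P\ge\tau$, and Proposition~\ref{prop:kalman} gives the first inequality.

\emph{A low-pass filter.} Let $0<\theta\le1/4$, $\omega=\theta\delta$, $m=1+\lceil15\log(n_z+1)\rceil$ and
$$\psi(s)=\big(1+(1-s)/\omega\big)^{-m}.$$
The Taylor coefficients of $\psi$ are nonnegative, $\psi(1)=1$ and $\psi'(1)=m/\omega$. For $1\le\varrho\le1+\omega/4$, let $\mathcal C_\varrho$ be the boundary of the region $\{|s|<\varrho,\ |s-1|>\omega\}$. This region contains all $\lambda_j$. On $\mathcal C_\varrho$,
$$|1+(1-s)/\omega|^2\ge\tfrac12+|1-s|^2/\omega^2\ge\tfrac32 .$$
Hence $|\psi(s)|\le q\omega/|1-s|$ there, with $q=(2/3)^{(m-1)/2}\le(n_z+1)^{-3}$. On the outer arc, $|1-\varrho e^{it}|\ge\max\{\omega,2|t|/\pi\}$ for $|t|\le\pi$. Integrating over the two arcs gives
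\begin{equation}\label{eq:int}
\frac1{2\pi}\int_{\mathcal C_\varrho}\frac{|\psi(s)|}{|1-s|}\,|ds|\le(1+\varrho)q\le3q .
\end{equation}

\emph{Upper estimate.} Take $\varrho=1+\omega/(4n_z)$ and $M=\lceil(1+4\theta)(\tau+1/\delta)\rceil$. Then $M\le7n_z/\delta$ and $\varrho^M\le2$. Let
$$\Theta_\varrho(s)=\prod_j\frac{\varrho(s-\lambda_j)}{\varrho^2-\bar\lambda_js}.$$
The function $\Theta_\varrho(s)(sI-T)^{-1}$ is analytic for $|s|\le\varrho$. Its norm is at most $1/(\varrho-1)$ on $|s|=\varrho$, and thus also inside. If $|s|\le\varrho$ and $|s-1|=\omega$, then $|s-\lambda_j|\ge(1-\theta)|1-\lambda_j|$. Since $(1-\theta)^{-2}\le1+4\theta$ and $(\varrho^2-1)n_z/\delta^2\le1/\delta$,
$$\log\frac1{|\Theta_\varrho(s)|^2}\le\Big(1-\frac{|s|^2}{\varrho^2}\Big)\sum_j\frac{\varrho^2-|\lambda_j|^2}{|s-\lambda_j|^2}\le M\log\frac{\varrho^2}{|s|^2}.$$
Therefore $\|s^M(sI-T)^{-1}\|\le2/(\varrho-1)$ on all of $\mathcal C_\varrho$. Cauchy's formula and (\ref{eq:int}) give
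$$\|T^M\psi(T)(I-T)^{-1}\|\le\frac{6q}{\varrho-1}\le\frac3\omega .$$
The function $(1-s^M\psi(s))/(1-s)$ has nonnegative coefficients with sum $M+m/\omega$. This sum bounds its norm at $T$. Adding the two bounds, we obtain
\begin{equation}\label{eq:up}
\phi\le M+(m+3)/\omega .
\end{equation}

\emph{Lower estimate.} The sequences in $\mathcal S$ tend to zero. By (\ref{eq:phi}) and the Hahn--Banach theorem, there are real $F_k$ with $\sum|F_k|=\phi$ and $\sum(1-F_k)f_k=0$ for all $f\in\mathcal S$. So
$$Q(s)=1-(1-s)\sum_kF_ks^k=(1-s)\sum_k(1-F_k)s^k$$
vanishes at the $\lambda_j$, with multiplicity. On the unit circle, $|Q(s)|\le1+\phi|1-s|\le\sqrt2\,|1+\phi(1-s)|$. The function $1+\phi(1-s)$ has no zeros in the closed disk, so the maximum principle gives
$$|Q(s)|\le\sqrt2\,|\Theta(s)|\,(1+\phi|1-s|),\qquad |s|\le1 .$$
Let $M'=\lfloor(1-4\theta)\tau\rfloor$. On the inner arc of $\mathcal C_1$ we have $|1-\bar\lambda_js|\le(1+\theta)|1-\lambda_j|$ and $|s|\ge1-\theta$. Therefore
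$$\log|\Theta(s)|^2\le-\frac{(1-|s|^2)\tau}{(1+\theta)^2}\le\frac{(1-\theta)^2}{(1+\theta)^2}\,\tau\log|s|^2\le M'\log|s|^2 .$$
Thus $|\Theta(s)|\le|s|^{M'}$ on all of $\mathcal C_1$. Let $D$ be the coefficient of $s^{M'}$ in $\psi(s)Q(s)/(1-s)^2$. Cauchy's formula on $\mathcal C_1$, (\ref{eq:int}) and (\ref{eq:up}) give
$$|D|\le6q(1/\omega+\phi)\le C_3/\omega,$$
with $C_3$ absolute. On the other hand, $\psi(s)/(1-s)=\sum\Psi_ks^k$ with $0\le\Psi_k\le1$ and $\sum(1-\Psi_k)=m/\omega$. Hence
$$D=\sum_{k=0}^{M'}\Psi_{M'-k}(1-F_k)\ge M'+1-\frac m\omega-\phi .$$
It follows that $\phi\ge(1-4\theta)\tau-(m+C_3)/\omega$.

Together with (\ref{eq:up}), this gives $|\phi-\tau|\le4\theta\tau+C_4\Lambda/\theta$ with $C_4$ absolute. Take $\theta=\min\{1/4,\sqrt{\Lambda/\tau}\}$.
\end{proof}

In particular, $\phi/\tau\to1$ along any family of such plants with $\tau/\Lambda\to\infty$. The logarithm in $\Lambda$ is needed:

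\begin{proposition}\label{prop:log}
There are an absolute constant $c_1>0$ and stable single-input, single-output plants with $\mathcal N=\{0\}$ and arbitrarily large $\phi$ such that $\tau\le2$, $\delta\ge1/16$ and $\phi\ge c_1\log(n_z+1)$.
\end{proposition}
\begin{proof}
For a large integer $m$, let
$$\chi(s)=s^{1-m}(1-s)^m\sum_{j<m}\binom{m+j}{j}s^j .$$
The sum equals $(1-s)^{-m-1}+O(s^m)$. So the mean of $\chi(s)s^k$ over the unit circle is $1$ for $0\le k<m$, and $0$ for $k\ge m$. On the circle, $|\chi(s)|\le(4|1-s|)^m$. Let $\chi_0$ equal $\chi$ on the arc $|1-s|\ge1/8$ and zero elsewhere. Then $|\chi_0|\le8^m$ and $|\chi-\chi_0|\le2^{-m}$.

Take $M=128^m$ independent uniform points $s_j$ on the circle, put $\rho=1-M^{-2}$, and let
$$f_k=\frac{\rho^k}{M}\sum_j{\rm Re}\big(\chi_0(s_j)s_j^k\big),\qquad\text{so that}\qquad \sum_kf_k=\frac1M\sum_j{\rm Re}\,\frac{\chi_0(s_j)}{1-\rho s_j}.$$
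The expectation of $f_k$ is at most $2$ in modulus. By Hoeffding's inequality, $|f_k|>3$ has probability at most $2\exp(-2^{m-1})$. So $|f_k|\le3$ for all $k\le M^3$, with probability tending to one as $m\to\infty$. For $k>M^3$ we have $|f_k|\le8^me^{-M}\le3$.

Since $|1-\rho s|\ge|1-s|/2$, the expectation of $\sum f_k$ is within $16\cdot2^{-m}$ of $\sum_{k<m}\rho^k=m-o(1)$. The terms being averaged are bounded by $16\cdot8^m$. Hoeffding's inequality gives $\sum f_k\ge m-2$ with probability tending to one. Fix points for which both events occur.

Let the list $\lambda$ consist of $0$ and of the numbers $\rho s_j$, $\rho\bar s_j$ with $|1-s_j|\ge1/8$. It is the list of Section~\ref{sec:hidden} for a minimal realization of $\prod_j(\zeta^{-1}-\lambda_j)$. We have $n_z\le2M+1$, $\delta\ge1/16$ and $\tau\le1+1024/M\le2$. Finally $f\in\mathcal S$, so (\ref{eq:phi}) gives $\phi\ge(m-2)/3$.
\end{proof}

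\section{Unmatched Disturbances}

Consider now
$$x_{n+1}=Ax_n+Bu_n+B_1w_n,\qquad z_{i,n}=c_i^\top x_n+d_i^\top u_n+d_{1,i}^\top w_n,\ \ i\in\mathcal I_x .$$
Suppose that $(A,B_1)$ is stabilizable, and that constant disturbances can be canceled in these outputs. That is, there are matrices $\Pi$, $\Xi$ with
$$\Pi=A\Pi+B\Xi+B_1,\qquad c_i^\top\Pi+d_i^\top\Xi+d_{1,i}^\top=0,\ \ i\in\mathcal I_x .$$
Use the nominal law $u_n=K(\hat x_n-\Pi\hat w_n)+\Gamma v_n+\Xi\hat w_n$. Replace $B$ by $B_1$ in $A_{\tt ext}$, in the zero condition of Assumption~\ref{as:1} and in (\ref{eq:hid}). Put $\ell_i=(c_i,d_{1,i})$ for $i\in\mathcal I_x$, and $\bar b_i=b_i-h_W(\Xi^\top d_i)$ for $i\in\mathcal I_u$. In (ii), require $(\tilde x_n,\tilde u_n)\to(x_r,u_r)$, where $\tilde x_n=x_n-\Pi w_n$ and $\tilde u_n=u_n-\Xi w_n$.

\begin{proposition}
With these changes, Theorem~\ref{thm:main} remains true.
\end{proposition}
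\begin{proof}
In the proof of Proposition~\ref{prop:start}, use a gain that stabilizes $(A,B_1)$. Propositions~\ref{prop:filter}, \ref{prop:outer} and~\ref{prop:push} then hold with the same proofs, with $\Xi^\top d_i$ in place of $-d_i$ for input constraints. Moreover,
$$\tilde x_{n+1}=A\tilde x_n+B\tilde u_n-\Pi(w_{n+1}-w_n),$$
and $\tilde u_n-K\tilde x_n-\Gamma v_n$ is linear in the observer error. The output $z_{i,n}$ equals $c_i^\top\tilde x_n+d_i^\top\tilde u_n$, plus $d_i^\top\Xi w_n$ when $i\in\mathcal I_u$. So (\ref{eq:dev}) and its limiting form still hold, and the rest of the proof is unchanged.
\end{proof}

The map from the input to the constrained outputs is not inverted, so its zero dynamics need not be stable.

\section{Examples}

In both examples, $\tilde W=[-1,1]$, $\mathcal N=\{0\}$, and $E_0$ is small enough for Assumption~\ref{as:2}.

\subsection{Comparison with constant commands}

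Let $x_{n+1}=u_n+w_n$, $y_n=x_n$ and $z_n=ax_n+u_n+w_n\le1$, where $a>1$. With $K=0$ and $\Gamma=1$ we have $G(\zeta)=1+a/\zeta$. The zero $-a$ is unstable but negative, so the constraint is regular. One may take $p=(-1,0,0,\dots)$. By Theorem~\ref{thm:main}, for small $\varepsilon$ the largest steady value of $z$ that can be held is exactly $1-\varepsilon$.

Now fix any stabilizing linear time-invariant controller. Add a governor that, as in \cite{source}, leaves the command at $r$ once $r$ is reached. Let $\Phi_k$ be the response of $z$ to a unit step in $w$. Causality gives $\Phi_0=1$, and the zero gives $\sum_k\Phi_k(-a)^{-k}=0$. Hence $\sum_{k\ge1}|\Phi_k|\ge a$. Increments aligned with the signs of $\Phi_k$ force a margin of at least $(1+a-o(1))\varepsilon$ as $\varepsilon\to0$. The ratio to the least margin is unbounded in $a$, and no choice of gains or error bounding sets removes it.

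\subsection{Mass-spring-damper}

The first example of \cite{source} is $\ddot x_1+0.24\dot x_1+1.44x_1=u+w$, sampled every $0.2$ sec, with measured position and the constraint $|x_1|\le1.2$. With a zero-order hold, $CB\approx0.0196$ and the only finite zero is near $-0.98$. Both limits are regular, $\Omega_\infty=\{0\}\times[-1,1]$ and $\phi=\tau=1$. For small $\varepsilon$, the positions that can be held are exactly those with $|x_1|\le1.2-CB\,\varepsilon$. The margin is the displacement caused by one disturbance increment in one sampling period, whatever the stabilizing gains are. We have not computed the threshold $\varepsilon_0$ for the gains used in \cite{source}.

\section{Conclusion}

We determined which regular commands a constrained linear system can hold under output feedback, when the disturbance rate and the noise are sufficiently small. The margin due to estimation is given by the set of hidden states and disturbances, and a governor with one-sided corrections attains it around any stabilizing design of the form (\ref{eq:nom}). Unstable zeros enter in two ways. Real unstable zeros of the constrained outputs can make this margin unattainable. Unstable zeros of the measured outputs set its size, through their group delay in the scalar noise-free case. The exact margin at commands that are not regular, and for large rate bounds, remains open.

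\end{document}
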